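\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Attention Kernel Regression via One Random Monomial at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Yin and Zhang studied regression against two proxies for the attention matrix: the entrywise exponential $G=\exp(AA^\top)$ and the powers of $A^\top A$, where $A\in\R^{n\times d}$. Their two theorems on $G$ rest on two different subspace embeddings for high-degree tensors, followed by a preconditioned solver. We derive both theorems from one short, self-contained argument that needs none of these tools. A monomial in the Taylor expansion of $G$ can be sampled exactly according to its squared length, and a stochastic gradient iteration that uses one such monomial per step can be analyzed with two telescoping sums.

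The argument also gives stronger bounds. If the rows of $A$ have norm at most $1$, then in time $O(\nnz(A)+\epsilon^{-2}Kn\log(1/\delta))$ and with probability $1-\delta$ we find a vector whose residual $\|Gx-b\|_2$ is at most $\epsilon\|b\|_2$ above the best residual among vectors of norm at most $(K/n)\|b\|_2$. We also give a short proof of their remaining main theorem, on even and odd powers.
\end{abstract}

\section{Introduction}

A randomized algorithm for regression usually works in two stages. It first builds a sketch that approximates the coefficient matrix in every direction, and it then solves the sketched problem. For the exponential kernel that appears in attention, the first stage is the hard one, because the feature space contains tensors of every degree. Yet a regression problem has a single right-hand side, and it can be solved without approximating the matrix in every direction.

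We use this observation to simplify the results of Song, Yin and Zhang~\cite{syz24}, who introduced the following two problems.

\begin{definition}[Power Regression]\label{def:power}
Let $A\in\R^{n\times d}$ have full column rank and let $j$ be a positive integer. The even problem, for $b\in\R^d$, and the odd problem, for $b\in\R^n$, are
\begin{align*}
\min_{x\in\R^d}\|(A^\top A)^jx-b\|_2\qquad\text{and}\qquad\min_{x\in\R^d}\|A(A^\top A)^jx-b\|_2 .
\end{align*}
We write $\OPT$ for the optimal value, which is $0$ in the even problem.
\end{definition}

\begin{definition}[Attention Kernel Regression]\label{def:kernel}
Let $A\in\R^{n\times d}$ have rows $a_1,\ldots,a_n$ of norm at most $1$, let $b\in\R^n$, and let $G:=\exp(AA^\top)$, with the exponential taken entrywise. The task is to make $\|Gx-b\|_2$ small. For $K\geq1$, the benchmark is
\begin{align*}
\OPT_K(b):=\min\{\|Gx-b\|_2:\ \|x\|_2\leq (K/n)\|b\|_2\}.
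\end{align*}
\end{definition}

There are three main theorems in~\cite{syz24}. We number them as in the corrected arXiv version, and we take $\epsilon,\delta\in(0,0.1)$ throughout. Each theorem provides a randomized algorithm.
\begin{itemize}
\item[(A)] \cite[Theorem 4.1]{syz24}. Given $\kappa\geq\kappa(A)$, power regression is solved to residual $(1+\epsilon)\OPT+\epsilon\|b\|_2$ with probability $1-\delta$. The time is $O((nd+d^3)J\log^2(jn/\delta))$, where $J:=j^2\log\kappa+j\log(j/\epsilon)$.
\item[(B)] \cite[Theorem 4.2]{syz24}. If $G\succ0$ and a bound $\kappa^2\geq\lambda_{\max}(G)/\lambda_{\min}(G)$ is given, kernel regression is solved to residual $\epsilon\|b\|_2$ with probability $1-\delta$. The sketch has $m=O(\epsilon^{-2}\kappa^2n\log^3\frac{n\kappa}{\epsilon}\log^3\frac{nd\kappa}{\epsilon\delta})$ rows, and the time is
\begin{align*}
O\Big((mn+n^3)\log\frac{\kappa}{\epsilon}\log^2\frac m\delta+nd\log\frac{n\kappa}{\epsilon}\log\frac{nd\kappa}{\epsilon\delta}\Big).
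\end{align*}
\item[(C)] \cite[Theorem 4.3]{syz24}. Given $K\geq1$, kernel regression is solved to residual $(1+\sqrt\epsilon)\OPT_K(b)+\epsilon\|b\|_2$ with probability $1-\delta-O(\log(K/\epsilon))/\poly(n)$. The sketch has $m=\wt O(\min\{\epsilon^{-2}K\beta,\epsilon^{-3}K^2\})$ rows, where $\beta\geq1$ bounds the ranks of the first $\Theta(\log(K/\epsilon))$ row-wise tensor powers of $A$. The time is
\begin{align*}
O\Big((nm+\min\{m,n\}^3)\log\frac K\epsilon\log^2\frac{n+m}{\delta}\Big)+\wt O(nm+\epsilon^{-2}K\nnz(A)).
\end{align*}
\end{itemize}

\subsection{Our Result}

We prove (A), (B) and (C) with no extra assumptions. We do so with simpler algorithms, rather than by reanalyzing those of~\cite{syz24}.

\begin{theorem}[Informal Version of Theorem~\ref{thm:power}]
Even and odd power regression can be solved to residual $\OPT+\epsilon\|b\|_2$, with probability $1-\delta$, in time $O(nd(J+\log n)+d^3\log^2(n/\delta))$.
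\end{theorem}

Our main contribution is a single theorem that contains both (B) and (C).

\begin{theorem}[Informal Version of Theorem~\ref{thm:kernel}]
Attention kernel regression can be solved to residual $\OPT_K(b)+\epsilon\|b\|_2$, with probability $1-\delta$, using a sketch with $m=O(\epsilon^{-2}K\log(1/\delta))$ rows and time $O(\nnz(A)+nm)$.
\end{theorem}

Compared with (C), the factor $1+\sqrt\epsilon$, the parameter $\beta$, the cubic term and the multiplier of $\nnz(A)$ are gone. Taking $K=\kappa^2$ gives (B) with a sketch that is smaller by a factor of $n$ (Corollary~\ref{cor:recover}).

We next compare the proofs. In~\cite{syz24}, (B) invokes the tensor embedding theorem of~\cite{swyz21} and (C) invokes that of~\cite{akk20}. Each proof truncates the Taylor series, combines the sketches of the different degrees, calls a sketch-and-precondition solver, and transfers the residual back to $G$ by a perturbation argument. The proof of (C) also divides a ridge among the degrees, bounds their statistical dimensions, and treats $m<n$ and $m\geq n$ separately. Our proof of both is Appendix~\ref{sec:kernel}: four short lemmas and one calculation. It imports no embedding theorem, solver or concentration inequality other than Markov's. For (A), one operator norm estimate replaces two solvers, a forward error bound and an induction over a schedule of accuracies. We are not aware of any earlier simplification of these theorems.

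\subsection{Related Work}

\paragraph{Attention Matrix.}
Alman and Song~\cite{as23} showed how the complexity of approximating attention depends on the size of the entries, which was the starting point of~\cite{syz24}. Tao and Tan~\cite{tt26} recently proposed learned preconditioners for a regularized form of attention kernel regression.

\paragraph{Sampling Kernel Features.}
Monomial features for exponential kernels appear in~\cite{cks11}, and features of random degree appear in~\cite{kk12}. Length-squared sampling, including the device of drawing a row and then an entry of that row, is due to Frieze, Kannan and Vempala~\cite{fkv04}. The closest work to our sampler is that of Woodruff and Zandieh~\cite{wz20}. They sample the rows of a tensor feature matrix approximately by squared length after multiplying it by a whitening matrix, which requires tensor sketches. Lemma~\ref{lem:sample} is the easy case with no whitening. Our point is that this case is enough.

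\paragraph{Stochastic Iterations.}
Our recursion is stochastic gradient descent on a regularized quadratic, in the form of the LiSSA recursion of Agarwal, Bullins and Hazan~\cite{abh17}. Averaging the iterates, and analyzing the average by summing the recursion, goes back to~\cite{pj92}; see~\cite{bm13} for constant step sizes. Length-squared sampling drives the randomized Kaczmarz method~\cite{sv09} and the regression algorithm of~\cite{gst22}, and~\cite{dxh14} draws a fresh random feature at each step. Epperly, Goldshlager and Webber~\cite{egw24} combine Kaczmarz steps with a ridge term and averaging, and they bound the mean square distance to the ridge solution. We need a different estimate: a high-probability bound on $\|Gx-b\|_2$ against $\OPT_K(b)$, with a number of steps linear in $K$.

\paragraph{Martingale Inequalities.}
Lemma~\ref{lem:martingale} is a vector inequality of empirical Bernstein type, and we claim no novelty for its statement. Sharper inequalities of this type are in~\cite{mr24}, which builds on~\cite{p94}. Our proof uses a smoothed norm and the scalar exponential supermartingale method of~\cite{fgl15}.

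\paragraph{Preconditioning.}
Sketch-and-precondition is due to Rokhlin and Tygert~\cite{rt08}. Lemma~\ref{lem:precond} is the standard randomized Hadamard construction~\cite{ac06,t11}. Viewing a fixed number of iterations as one linear operator is common in Laplacian solvers~\cite{st14}.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:tech} explains the ideas. Section~\ref{sec:main} states the algorithms and theorems and deduces (A), (B) and (C). Section~\ref{sec:conclusion} concludes. The proofs of the two theorems are in the appendix.

\section{Preliminary}\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$. From now on, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The symbol $\preceq$ is the positive semidefinite (PSD) order, $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and $\nnz(A)$ counts the nonzero entries of $A$. The notation $\wt O$ hides factors polylogarithmic in $ndK/\epsilon$.

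Running times count exact real operations, including elementary functions and uniform random draws. In bounds involving $\nnz(A)$, the nonzero entries are listed by row and by column. Building these lists takes $O(nd)$ time from a dense array and $\wt O(n+\nnz(A))$ time from an unsorted list. After linear-time preprocessing, a finite distribution can be sampled in constant time by the alias method~\cite{v91}.

In the setting of Definition~\ref{def:kernel}, we put
\begin{align*}
\tau:=\tr(G)=\sum_{i=1}^ne^{\|a_i\|^2}\leq en,\qquad P:=G/\tau .
\end{align*}

\section{Technique Overview}\label{sec:tech}

Section~\ref{sub:tech_power} treats power regression, and Section~\ref{sub:tech_kernel} treats the attention kernel. The two arguments are independent.

\subsection{Even and Odd Power Regression}\label{sub:tech_power}

Let $M=A^\top A$. We draw one preconditioner and always run the same number of iterations. The approximate solver for $M$ is then a fixed matrix $C$ with $0\preceq C\preceq M^{-1}$. It only remains to compare $C^k$ with $M^{-k}$. This covers both parities, since the exact solutions are $M^{-j}b$ and $M^{-(j+1)}A^\top b$.

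\subsection{Attention Kernel Regression}\label{sub:tech_kernel}

The Taylor series writes $G$ as a sum of rank-one matrices, one for each monomial. At a fixed data point, the squared monomials are proportional to the law of a Poisson number of independent coordinates. This lets us draw, in expected time $O(n)$, a \emph{unit} vector $u$ with $\E[uu^\top]=P$ exactly. There is no truncation error.

With independent samples $u_t$ and a small $\lambda>0$, we run
\begin{align}\label{eq:iteration}
x_1=b,\qquad y_t=\langle u_t,x_t\rangle u_t,\qquad x_{t+1}=(1-\lambda)x_t-y_t+b,\qquad \bar x=\frac1m\sum_{t=1}^mx_t .
\end{align}
Summing the recursion shows that the ridge residual $r=b-(P+\lambda I)\bar x$ is the average of the martingale differences $y_t-Px_t$, up to a boundary term. The size of this martingale is governed by $\sum_t\|y_t\|^2$. Because $y_t$ is an orthogonal projection of $x_t$, that sum also telescopes, and it is at most $2m\langle b,\bar x\rangle$ for \emph{every} sequence of samples. In turn, $\|\bar x\|$ is bounded in terms of $\|r\|$. The result is an inequality with $\|r\|$ on both sides, which we solve.

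\section{Main Result}\label{sec:main}

\begin{algorithm}[!ht]\caption{Even and odd power regression.}\label{alg:power}
\begin{algorithmic}[1]
\Procedure{Powers}{$A,b,j,\kappa,\epsilon,\delta$}
\State $(k,x)\gets(j,b)$ in the even problem, and $(k,x)\gets(j+1,A^\top b)$ in the odd problem
\State $p\gets\lceil\log_2(k\kappa^{2k}/\epsilon)\rceil$
\State Compute $H$ by Lemma~\ref{lem:precond} and invert it \Comment{return $0$ if $H$ is singular}
\For{$i=1\to k$}
\State $w\gets0$, then repeat $p$ times: $w\gets w+H^{-1}(x-A^\top(Aw))$ \label{line:inner}
\State $x\gets w$
\EndFor
\State \Return $x'\gets x$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[!ht]\caption{Attention kernel regression.}\label{alg:kernel}
\begin{algorithmic}[1]
\Procedure{Sample}{$A$}
\State Draw $i\in[n]$ with probability $e^{\|a_i\|^2}/\tau$, then draw $l\sim\mathrm{Poisson}(\|a_i\|^2)$ \Comment{$l=0$ if $a_i=0$}
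\State Draw $c_1,\ldots,c_l\in[d]$ independently, each equal to $c$ with probability $A_{i,c}^2/\|a_i\|^2$
\State $v\gets$ the entrywise product of columns $c_1,\ldots,c_l$ of $A$ \Comment{$v={\bf 1}_n$ if $l=0$}
\State \Return $v/\|v\|$
\EndProcedure
\Procedure{KernelRegression}{$A,b,K,\epsilon,\delta$}
\State $\lambda\gets\epsilon/(2eK)$, \quad $L\gets2+\ln(2/\delta)$, \quad $m\gets\lceil200L/(\epsilon\lambda)\rceil$, \quad $x_1\gets b$
\For{$t=1\to m$}
\State $u_t\gets\textsc{Sample}(A)$
\State $x_{t+1}\gets(1-\lambda)x_t-\langle u_t,x_t\rangle u_t+b$
\EndFor
\State \Return $x'\gets(x_1+\cdots+x_m)/(m\tau)$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The sketch used by Algorithm~\ref{alg:kernel} is $W=\sqrt{\tau/m}\,[u_1,\ldots,u_m]^\top\in\R^{m\times n}$. It does not depend on $b$, and it satisfies $\E[W^\top W]=G$. Each row is read once, so $W$ need not be stored.

\begin{theorem}[Main Result for Power Regression]\label{thm:power}
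In the setting of Definition~\ref{def:power}, let $\kappa\geq\kappa(A)$ and $\epsilon,\delta\in(0,0.1)$. Algorithm~\ref{alg:power} runs in time
\begin{align*}
O\big(nd\cdot(j^2\log\kappa+j\log(j/\epsilon)+\log n)+d^3\log^2(n/\delta)\big).
\end{align*}
With probability at least $1-\delta$, its output satisfies $\|(A^\top A)^jx'-b\|\leq\epsilon\|b\|$ in the even problem, and $\|A(A^\top A)^jx'-b\|\leq\OPT+\epsilon\|b\|$ in the odd problem.
\end{theorem}

\begin{theorem}[Main Result for Attention Kernel Regression]\label{thm:kernel}
In the setting of Definition~\ref{def:kernel}, let $K\geq1$ and $\epsilon,\delta\in(0,0.1)$. Algorithm~\ref{alg:kernel} uses a sketch with $m=O(\epsilon^{-2}K\log(1/\delta))$ rows. With probability at least $1-\delta$, it runs in time $O(\nnz(A)+nm)$ and its output satisfies
\begin{align*}
\|Gx'-b\|\leq\OPT_K(b)+\epsilon\|b\| .
\end{align*}
In particular, $\|Gx'-b\|\leq\epsilon\|b\|$ if $b=Gx^*$ for some $x^*$ with $\|x^*\|\leq(K/n)\|b\|$.
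\end{theorem}

\begin{corollary}\label{cor:recover}
Statements (A), (B) and (C) hold.
\end{corollary}
\begin{proof}
Statement (A) is immediate from Theorem~\ref{thm:power}.

For (B), the degree-$0$ term of Eq.~\eqref{eq:taylor} below gives $G\succeq{\bf 1}_n{\bf 1}_n^\top$, so $\lambda_{\min}(G)\geq\lambda_{\max}(G)/\kappa^2\geq n/\kappa^2$. Hence $\|G^{-1}b\|\leq(\kappa^2/n)\|b\|$. Theorem~\ref{thm:kernel} with $K=\kappa^2$ gives residual $\epsilon\|b\|$, with $m=O(\epsilon^{-2}\kappa^2\log(1/\delta))$ and time $O(nd+nm)$.

For (C), apply Theorem~\ref{thm:kernel} with failure probability $n^{-c}/20$, for any desired constant $c>0$. Then $m=O(\epsilon^{-2}K\log(2n))$. This is within the bound of (C) because $\beta\geq1$ and $K/\epsilon\geq1$. The time and the residual are also within the bounds of (C).
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Both kernel theorems of~\cite{syz24} follow from an unbiased rank-one sample of $G$ and a one-line iteration. The exponential is used only to draw the sample and to bound the trace, so the error analysis applies to any PSD matrix with such a sampler. Unlike the tensor sketches it replaces, our sketch depends on $A$, and we make no claim that it approximates $G$ spectrally. For power regression, the question from~\cite{syz24} of whether the term $j^2\log\kappa$ can be avoided is not settled here.

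\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{sec:power} proves Theorem~\ref{thm:power}. Appendix~\ref{sec:kernel} proves Theorem~\ref{thm:kernel} and uses nothing from Appendix~\ref{sec:power}.

\section{Even and Odd Power Regression}\label{sec:power}

In this section, $M:=A^\top A$ and $\sigma:=\sigma_{\min}(A)>0$. Full column rank implies $d\leq n$.

\subsection{The Preconditioner}

We use the same Hadamard subspace embedding that~\cite{syz24} quotes. For completeness, we derive it from two standard inequalities.

\begin{fact}[Hoeffding~\cite{h63}]\label{fac:hoeffding}
If $\zeta$ is a vector of independent uniform signs, $v$ is a fixed vector and $\ell>0$, then $\Pr[\langle\zeta,v\rangle^2>2\ell\|v\|^2]\leq2e^{-\ell}$.
\end{fact}

\begin{fact}[Matrix Chernoff, a case of Theorem 1.1 in~\cite{t12}]\label{fac:chernoff}
Let $X$ be a finite sum of independent PSD $d\times d$ matrices, each of norm at most $\nu$, with $\E[X]=I$. Then $\Pr[\|X-I\|>1/3]\leq2d\,e^{-1/(27\nu)}$.
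\end{fact}

\begin{lemma}\label{lem:precond}
In time $O(nd\log(2n)+d^3\log^2(n/\delta))$, one can compute a matrix $H$ such that $M\preceq H\preceq2M$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Pad $A$ with zero rows so that it has $N<2n$ rows, where $N$ is a power of two. Let $F$ be the orthogonal Walsh--Hadamard matrix, and let $D$ be a diagonal matrix of independent uniform signs. Put $\ell:=\ln(4Nd/\delta)$ and $m_0:=\lceil54d\ell^2\rceil$. Draw $m_0$ rows $h_1,\ldots,h_{m_0}$ of $FDA$ uniformly and independently, and set $H:=\frac32\cdot\frac N{m_0}\sum_ih_ih_i^\top$. With the fast Hadamard transform, this takes $O(nd\log(2n)+m_0d^2)$ time.

The matrix $U:=AM^{-1/2}$ has orthonormal columns. By Fact~\ref{fac:hoeffding} and a union bound, all entries of $FDU$ have square at most $2\ell/N$, except with probability $2Nde^{-\ell}=\delta/2$. Given such a $D$, Fact~\ref{fac:chernoff} applies to $X:=\frac23M^{-1/2}HM^{-1/2}$ with $\nu=2d\ell/m_0\leq1/(27\ell)$. So $\frac23I\preceq X\preceq\frac43I$, except with probability $2de^{-\ell}\leq\delta/2$.
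\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
{\bf Correctness.} Assume $M\preceq H\preceq2M$, which holds with probability at least $1-\delta$. Then $\Delta:=I-M^{1/2}H^{-1}M^{1/2}$ satisfies $0\preceq\Delta\preceq I/2$. Each update in Line~\ref{line:inner} multiplies $M^{-1}x-w$ by $I-H^{-1}M=M^{-1/2}\Delta M^{1/2}$. Hence that line computes $w=Cx$, where
\begin{align*}
C:=M^{-1/2}(I-\Delta^p)M^{-1/2}.
\end{align*}
Both $C$ and $M^{-1}$ have norm at most $\sigma^{-2}$, and $\|C-M^{-1}\|\leq2^{-p}\sigma^{-2}$. Therefore
\begin{align}\label{eq:power}
\|C^k-M^{-k}\|=\Big\|\sum_{i=0}^{k-1}C^i(C-M^{-1})M^{-(k-1-i)}\Big\|\leq k2^{-p}\sigma^{-2k}\leq\epsilon\|A\|^{-2k},
\end{align}
where the last step uses the choice of $p$ and $\|A\|\leq\kappa\sigma$.

In the even problem, $k=j$ and $x'=C^kb$. So $M^jx'-b=M^j(C^k-M^{-k})b$, which has norm at most $\epsilon\|b\|$ by Eq.~\eqref{eq:power}. In the odd problem, $k=j+1$ and $x'=C^kA^\top b$. So
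\begin{align*}
AM^jx'-b=AM^j(C^k-M^{-k})A^\top b+(AM^{-1}A^\top b-b).
\end{align*}
The first term has norm at most $\epsilon\|b\|$ by Eq.~\eqref{eq:power}. The norm of the second is the distance from $b$ to the column space of $A$, which is $\OPT$.

{\bf Running time.} Beyond Lemma~\ref{lem:precond} and one inversion in $O(d^3)$ time, there are $kp=O(j^2\log\kappa+j\log(j/\epsilon))$ updates. Each takes $O(nd)$ time.
\end{proof}

\section{Attention Kernel Regression}\label{sec:kernel}

Section~\ref{sub:sample} analyzes the sampler. Section~\ref{sub:deterministic} gives two deterministic lemmas, and Section~\ref{sub:martingale} gives a martingale inequality. Section~\ref{sub:kernel_main} combines them.

\subsection{Sampling a Monomial}\label{sub:sample}

For each finite sequence $\alpha=(c_1,\ldots,c_l)$ with entries in $[d]$, including the empty sequence, define $\phi_\alpha\in\R^n$ by $(\phi_\alpha)_i:=A_{i,c_1}\cdots A_{i,c_l}/\sqrt{l!}$. Expanding $e^{\langle a_i,a_{i'}\rangle}=\sum_{l\geq0}\langle a_i,a_{i'}\rangle^l/l!$ gives the absolutely convergent sum
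\begin{align}\label{eq:taylor}
G=\sum_\alpha\phi_\alpha\phi_\alpha^\top .
\end{align}

\begin{lemma}\label{lem:sample}
The output $u$ of $\textsc{Sample}(A)$ is a unit vector with $\E[uu^\top]=P$. With probability at least $1-e^{-m}$, $m$ independent calls take total time $O(\nnz(A)+nm)$, including preprocessing.
\end{lemma}
\begin{proof}
The probability of drawing the index $i$ and the sequence $\alpha=(c_1,\ldots,c_l)$ is
\begin{align*}
\frac{e^{\|a_i\|^2}}{\tau}\cdot e^{-\|a_i\|^2}\frac{\|a_i\|^{2l}}{l!}\cdot\prod_{h=1}^l\frac{A_{i,c_h}^2}{\|a_i\|^2}=\frac{(\phi_\alpha)_i^2}{\tau}.
\end{align*}
The right side is also the correct probability when $a_i=0$. Summing over $i$, the sequence $\alpha$ has probability $\|\phi_\alpha\|^2/\tau$. The output is $\phi_\alpha/\|\phi_\alpha\|$, so Eq.~\eqref{eq:taylor} gives $\E[uu^\top]=G/\tau$.

The row norms and the alias tables take $O(n+\nnz(A))$ time. A call then takes $O(n(1+l))$ time, if $l$ is drawn by scanning its distribution function. We have $\E[2^l\mid i]=e^{\|a_i\|^2}\leq e$. By Markov's inequality, the $m$ degrees sum to more than $3m$ with probability at most $(e/8)^m\leq e^{-m}$.
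\end{proof}

\subsection{Two Deterministic Lemmas}\label{sub:deterministic}

The first lemma bounds the iterates and the total squared length of the projections.

\begin{lemma}\label{lem:energy}
Let $b,u_1,\ldots,u_m$ be unit vectors and let $0<\lambda\leq1/2$. Then the iteration~\eqref{eq:iteration} satisfies $\|y_t\|\leq\|x_t\|\leq1/\lambda$ and $\|x_{t+1}-b\|\leq1/\lambda$ for all $t\in[m]$, and
\begin{align*}
\sum_{t=1}^m\|y_t\|^2\leq2m\langle b,\bar x\rangle\leq2m\|\bar x\| .
\end{align*}
\end{lemma}
\begin{proof}
The vector $y_t$ is an orthogonal projection of $x_t$, and $x_{t+1}-b=(1-\lambda)(x_t-y_t)-\lambda y_t$. By the Pythagorean theorem,
\begin{align}\label{eq:pythagoras}
\|x_{t+1}-b\|^2=(1-\lambda)^2(\|x_t\|^2-\|y_t\|^2)+\lambda^2\|y_t\|^2 .
\end{align}
Since $\lambda\leq1-\lambda$, this gives $\|x_{t+1}-b\|\leq(1-\lambda)\|x_t\|$, and the norm bounds follow by induction from $\|x_1\|=1$. Now $\lambda\|y_t\|\leq1$, so Eq.~\eqref{eq:pythagoras} also gives
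\begin{align*}
\|y_t\|^2\leq\|x_t\|^2+1-\|x_{t+1}-b\|^2=2\langle b,x_t\rangle+\|x_t-b\|^2-\|x_{t+1}-b\|^2 .
\end{align*}
Sum over $t$ and use $x_1=b$.
\end{proof}

The second lemma compares an approximate ridge solution $x$ with an arbitrary vector $z$.

\begin{lemma}\label{lem:ridge}
Let $P\succeq0$ and $\lambda>0$, and suppose that $b=Pz+g=(P+\lambda I)x+r$. Then
\begin{align*}
\lambda\|x\|\leq\lambda\|z\|+\|g\|+\|r\|\qquad\text{and}\qquad\|Px-b\|^2\leq\|g\|^2+\|\lambda z+r\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $B:=(P+\lambda I)^{-1}P$, so that $0\preceq B\preceq I$ and $I-B=\lambda(P+\lambda I)^{-1}$. Solving for $x$ gives
\begin{align*}
\lambda x=B(\lambda z)+(I-B)(g-r),
\end{align*}
which proves the first bound. It also gives $b-Px=\lambda x+r=(I-B)g+B(\lambda z+r)$. In an orthonormal eigenbasis of $B$, each coordinate of this vector is a convex combination of the corresponding coordinates of $g$ and $\lambda z+r$. Its square is therefore at most the sum of their squares.
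\end{proof}

\subsection{A Martingale Inequality}\label{sub:martingale}

\begin{lemma}\label{lem:martingale}
Let $v_1,\ldots,v_m\in\R^n$ be adapted to a filtration $(\mathcal F_t)$, with $\|v_t\|\leq1/3$. Write $\E_t:=\E[\,\cdot\mid\mathcal F_{t-1}]$. For every $\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{align*}
\Big\|\sum_{t=1}^m(v_t-\E_tv_t)\Big\|\leq4\sum_{t=1}^m\|v_t\|^2+1+\ln(1/\eta).
\end{align*}
\end{lemma}
\begin{proof}
Let $S_t:=\sum_{i\leq t}(v_i-\E_iv_i)$ and $f_t:=(1+\|S_t\|^2)^{1/2}$. Fix $t$, and put
\begin{align*}
w:=S_{t-1}/f_{t-1},\qquad\xi:=\langle w,v_t\rangle-\|v_t\|^2 .
\end{align*}
The vector $w$ is $\mathcal F_{t-1}$-measurable and $\|w\|\leq1$. So $|\xi|\leq\frac43\|v_t\|$, which gives $|\xi|\leq1/2$ and $\xi^2\leq2\|v_t\|^2$. We have
\begin{align*}
f_t-f_{t-1}
\leq&~\langle w,v_t-\E_tv_t\rangle+\tfrac12\|v_t-\E_tv_t\|^2\\
\leq&~\langle w,v_t-\E_tv_t\rangle+\|v_t\|^2+\E_t\|v_t\|^2\\
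=&~\xi-\E_t\xi+2\|v_t\|^2\\
\leq&~\ln(1+\xi)-\E_t\xi+4\|v_t\|^2,
\end{align*}
where the first step uses $f_t-f_{t-1}\leq(f_t^2-f_{t-1}^2)/(2f_{t-1})$ and $f_{t-1}\geq1$, the second uses $\frac12\|x-y\|^2\leq\|x\|^2+\|y\|^2$ and Jensen's inequality, the third is the definition of $\xi$, and the last uses $\xi\leq\ln(1+\xi)+\xi^2$ for $|\xi|\leq1/2$. Hence
\begin{align*}
\E_t\exp(f_t-f_{t-1}-4\|v_t\|^2)\leq(1+\E_t\xi)\,e^{-\E_t\xi}\leq1 .
\end{align*}
It follows that $\E\exp(f_m-4\sum_t\|v_t\|^2)\leq e^{f_0}=e$. Apply Markov's inequality and use $\|S_m\|\leq f_m$.
\end{proof}

\subsection{Main Result}\label{sub:kernel_main}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
{\bf Correctness.} The output is linear in $b$, so we may assume $\|b\|=1$. Let $x^*$ attain $\rho:=\OPT_K(b)$, and put $z:=\tau x^*$ and $g:=b-Pz$. Then $\|g\|=\rho$, and $\lambda\|z\|\leq\lambda\cdot en\cdot K/n=\epsilon/2$. Define the deterministic numbers
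\begin{align*}
s:=\sqrt{\epsilon(\epsilon+\rho)}\geq\epsilon,\qquad\theta:=\frac{\lambda\epsilon}{40s}\leq\frac{\lambda}{40}.
\end{align*}
Let $r:=b-(P+\lambda I)\bar x$. Summing the recursion~\eqref{eq:iteration} over $t$ gives
\begin{align}\label{eq:sum}
mr=(x_{m+1}-b)+\sum_{t=1}^m(y_t-Px_t).
\end{align}
Let $\mathcal F_t$ be generated by $u_1,\ldots,u_t$. Then $\E_ty_t=Px_t$ by Lemma~\ref{lem:sample}, and $\|\theta y_t\|\leq1/40$ by Lemma~\ref{lem:energy}. So Lemma~\ref{lem:martingale} applies to $v_t=\theta y_t$ with $\eta=\delta/2$. With probability at least $1-\delta/2$,
\begin{align*}
\|r\|
\leq&~\frac1m\Big(\|x_{m+1}-b\|+4\theta\sum_{t=1}^m\|y_t\|^2+\frac{L-1}{\theta}\Big)\\
\leq&~8\theta\|\bar x\|+\frac{L}{\theta m}\\
\leq&~\frac{\epsilon}{5s}(\epsilon+\rho+\|r\|)+\frac s5\\
\leq&~\frac{2s}{5}+\frac{\|r\|}{5},
\end{align*}
where the first step uses Eq.~\eqref{eq:sum} and Lemma~\ref{lem:martingale}, the second uses Lemma~\ref{lem:energy} and $1/\lambda\leq1/\theta$, the third uses the first bound of Lemma~\ref{lem:ridge} and $m\geq200L/(\epsilon\lambda)$, and the last uses $\epsilon(\epsilon+\rho)=s^2$ and $\epsilon\leq s$.

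Thus $\|r\|\leq s/2$, and $\|\lambda z+r\|\leq\epsilon/2+s/2\leq s$. Since $Gx'=P\bar x$, the second bound of Lemma~\ref{lem:ridge} gives
\begin{align*}
\|Gx'-b\|^2\leq\rho^2+s^2=\rho^2+\epsilon\rho+\epsilon^2\leq(\rho+\epsilon)^2 .
\end{align*}

{\bf Running time and failure probability.} We have $m=\lceil400eKL/\epsilon^2\rceil=O(\epsilon^{-2}K\log(1/\delta))$. Each update takes $O(n)$ time. By Lemma~\ref{lem:sample}, the total time is $O(\nnz(A)+nm)$, except with probability $e^{-m}\leq\delta/2$. A union bound over the two failure events finishes the proof.
\end{proof}

\begin{remark}
The statements in~\cite{syz24} are accompanied by some facts about $G$ that do not involve any algorithm. We recall them, with the arguments given there, since they apply equally to Theorem~\ref{thm:kernel}.
\begin{itemize}
\item If the rows of $A$ are distinct, then $G\succ0$. Indeed, by Eq.~\eqref{eq:taylor}, $x^\top Gx=0$ forces $\sum_ix_if(a_i)=0$ for every polynomial $f$, and interpolation gives $x=0$.
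\item For $\gamma\in\{\epsilon,1\}$, let $U_\gamma$ be the span of the eigenvectors of $G$ with eigenvalue at least $\gamma n/K$. Then $\dist(b,U_\epsilon)-\epsilon\|b\|\leq\OPT_K(b)\leq\dist(b,U_1)$. For the upper bound, invert $G$ on $U_1$. For the lower bound, project the residual onto $U_\epsilon^\perp$.
\item Let $q=\lceil\log_2(212K^{3/2}/\epsilon^2)\rceil-1$, and let $\beta$ bound the ranks of the first $q$ row-wise tensor powers of $A$. Then $\dim U_\gamma\leq\min\{eK/\gamma,1+q\beta\}$. The first bound follows from $\tau\leq en$. For the second, the terms of degree at most $q$ in Eq.~\eqref{eq:taylor} sum to a matrix of rank at most $1+q\beta$, and the rest have total trace at most $\sum_{l>q}n/l!\leq2^{1-q}n<\epsilon n/K$.
\end{itemize}
\end{remark}

\end{document}
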